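# On the best non-ergodic convergence rate of the alternating direction method of multipliers with variable penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two-block convex programs that have a saddle point, and measure accuracy by the objective error plus the constraint violation. With a constant penalty, the alternating direction method of multipliers has worst-case error of order $t^{-1}$ at the average of $t$ iterates, but only $t^{-1/2}$ at the iterates themselves. We determine how much of this gap can be closed by varying the scalar penalty. An explicit increasing sequence of penalties, depending on $t$, gives the error $O(t^{-3/4})$ at the iterate with the smallest objective value among the last $\lceil t^{3/4}\rceil$. No smoothness, strong convexity, Lipschitz bound or boundedness is needed. The exponent is optimal: for each $t\ge 32$ there is one convex quadratic program, with initial distance at most one, on which each of the first $t$ iterates has error at least $t^{-3/4}/24$ for every sequence of penalties, adaptive or not. The selection of an iterate cannot be dropped: for the original method with penalties fixed in advance, the worst-case error of the last iterate is $\Omega((t\log t)^{-1/2})$.

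**Keywords.** Alternating direction method of multipliers, non-ergodic convergence rate, variable penalty, lower bound, separable convex programming.

## 1 Introduction

The alternating direction method of multipliers (ADM) of [6, 5] is a standard splitting method for the problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.1}$$

Here $\theta_1,\theta_2$ are convex functions on $\Re^{n_1},\Re^{n_2}$, the sets $\mathcal X,\mathcal Y$ are closed and convex, and $b\in\Re^m$. We let the penalty parameter change with the iteration. For $k\ge1$, the scheme is

$$x^{k}\in\arg\min\Big\{\theta_1(x)+\frac{\beta_k}{2}\Big\|Ax+By^{k-1}-b-\frac{\lambda^{k-1}}{\beta_k}\Big\|^2+\frac{\beta_k}{2}\|x-x^{k-1}\|_G^2\ \Big|\ x\in\mathcal X\Big\}, \tag{1.2a}$$

$$y^{k}\in\arg\min\Big\{\theta_2(y)+\frac{\beta_k}{2}\Big\|Ax^{k}+By-b-\frac{\lambda^{k-1}}{\beta_k}\Big\|^2\ \Big|\ y\in\mathcal Y\Big\}, \tag{1.2b}$$

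$$\lambda^{k}=\lambda^{k-1}-\beta_k(Ax^{k}+By^{k}-b), \tag{1.2c}$$

where $\beta_k>0$ and $G\succeq0$ is fixed. The choice $G=0$ is the original ADM. When $\|A\|\le1$, the choice $G=I-A^TA$ is the split inexact Uzawa method [20]. Throughout, we assume that the Lagrangian of (1.1) has a saddle point and that the subproblems have solutions. With $u=(x,y)$, $\theta(u)=\theta_1(x)+\theta_2(y)$ and the optimal value $\theta^*$, the error of $u\in\mathcal X\times\mathcal Y$ is

$$\operatorname{err}(u):=|\theta(u)-\theta^*|+\|Ax+By-b\|. \tag{1.3}$$

For a constant penalty, He and Yuan [9] proved an $O(1/t)$ rate for the average of the iterates. In [10] they asked whether the iterates themselves enjoy the same rate, and proved an $O(1/t)$ bound on the squared distance between consecutive iterates. In terms of (1.3) this yields only $O(t^{-1/2})$, and Davis and Yin [4] showed that the exponent $1/2$ is sharp. See [3] for a corresponding lower bound on the KKT residual, and [12] for sharp last-iterate bounds when one function is smooth. A non-ergodic $O(1/t)$ rate is known for methods that add extrapolation or anchoring steps to (1.2) [11, 13, 15].

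In practice, one often keeps (1.2) and adjusts the penalty, for example monotonically [7], by residual balancing [8, 2], or by a spectral rule [18]. For the gradient and extragradient methods, the choice of step sizes alone is known to improve the worst-case exponent [1, 17]. To our knowledge, neither such an improvement nor a limit on it, beyond the general $\Omega(1/t)$ bound in [11], has been established for (1.2) on the general problem (1.1).

We prove both. The table gives the worst-case order of (1.3) for the original ADM, over problems whose initial distance and optimal multiplier have norm at most one (see Section 2.3). The penalties may depend on $t$. The bold entries are new.

| Output | Constant penalty | Best choice of $\beta_1,\dots,\beta_t$ |
|---|---|---|
| last iterate, penalties fixed in advance | $t^{-1/2}$ | $\boldsymbol{t^{-1/2}}$ up to a factor $\sqrt{\log t}$ (Theorem 7.1) |
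| one of the first $t$ iterates | $t^{-1/2}$ | $\boldsymbol{t^{-3/4}}$ (Theorems 5.1 and 6.1) |
| average of the iterates | $t^{-1}$ | $t^{-1}$ |

Thus the number of iterations needed to generate an $\epsilon$-accurate iterate can be reduced from order $\epsilon^{-2}$ to order $\epsilon^{-4/3}$, and no further. The upper bound holds for every $G\succeq0$. It is attained by

$$\beta_k=\beta\,\frac{(t+\tau)^2}{(t+\tau-k)(t+\tau-k+1)},\qquad k=1,\dots,t, \tag{1.4}$$

with any $\beta>0$ and $\tau=\lceil t^{3/4}\rceil$, and the output is the iterate with the least objective value among the last $\tau$. The matching lower bound holds for the original ADM and for the split inexact Uzawa method. Its hard problem does not depend on the penalties, so it applies to every rule for choosing them, even a rule that knows the solution. In this worst-case sense, the question of [10] has a negative answer for every choice of penalties. The hard problems do depend on $t$, and their curvature is not bounded uniformly in $t$.

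## 2 Preliminaries

This section fixes the notation, records the optimality conditions of one iteration, and outlines the proofs.

### 2.1 Notations

Let $w=(u,\lambda)$, $\mathcal U=\mathcal X\times\mathcal Y$ and $H_\beta=\operatorname{diag}(\beta G,\ \beta B^TB,\ \beta^{-1}I)$. To absorb the matrix $G$, we use the vectors

$$q(u)=\begin{pmatrix}-By\\ G^{1/2}x\end{pmatrix},\qquad r(u)=\begin{pmatrix}Ax+By-b\\0\end{pmatrix},\qquad \mu_k=\begin{pmatrix}-\lambda^k\\0\end{pmatrix}.$$

Write $q_k=q(u^k)$ and $r_k=r(u^k)$, and set $s_k=\beta_k(q_{k-1}-q_k)$. Then

$$q_k=q_{k-1}-s_k/\beta_k,\qquad \mu_k=\mu_{k-1}+\beta_kr_k. \tag{2.1}$$

The residual studied in [10] is

$$R_k:=\|w^{k-1}-w^k\|^2_{H_{\beta_k}}=\beta_k\|r_k\|^2+\|s_k\|^2/\beta_k .$$

### 2.2 Variational Inequality Characterization

A point $w^*=(u^*,\lambda^*)$ with $u^*\in\mathcal U$ is a saddle point exactly when $r(u^*)=0$ and

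$$g(u):=\theta(u)-\theta(u^*)+\mu_*^Tr(u)\ge0,\qquad\forall u\in\mathcal U, \tag{2.2}$$

where $\mu_*=(-\lambda^*,0)$. We fix such a point. The next proposition restates Lemmas 3.1 and 3.2 of [10] for variable penalties.

**Proposition 2.1** *For $k\ge1$ and $u\in\mathcal U$,*

$$\theta(u)-\theta(u^k)+\mu_k^T(r(u)-r_k)\ \ge\ s_k^T\big(q(u)-q_k+r(u)-r_k\big). \tag{2.3}$$

*Moreover, $s_k^Tr_k\le0$ for $k\ge2$.*

**Proof.** Note that $q(u)+r(u)=(Ax-b,\ G^{1/2}x)$. In view of (1.2c), the optimality conditions of (1.2a) and (1.2b) read

$$\theta_1(x)-\theta_1(x^k)\ge(s_k-\mu_k)^T\big(q(u)-q_k+r(u)-r_k\big),\qquad \theta_2(y)-\theta_2(y^k)\ge\mu_k^T(q(u)-q_k).$$

Their sum is (2.3). For $k\ge2$, use the second inequality at index $k$ with $u=u^{k-1}$, and at index $k-1$ with $u=u^k$. Adding the two gives $(\mu_k-\mu_{k-1})^T(q_k-q_{k-1})\ge0$, which is $s_k^Tr_k\le0$ by (2.1). □

### 2.3 Worst-case Rates

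A problem together with a starting point is called *normalized* if some saddle point satisfies

$$\|w^0-w^*\|_{H_1}\le1\qquad\text{and}\qquad\|\lambda^*\|\le1 .$$

For normalized problems and $\beta_k\equiv1$, the average of the first $t$ iterates has error $O(1/t)$ [9, 4]. Also $R_t=O(1/t)$ [10] and $\operatorname{err}(u^t)=O(t^{-1/2})$ [4]. These results serve only for comparison and are not used in our proofs.

### 2.4 Sketch of Proof

In Sections 3–5 the penalties are given by (1.4) with an integer $\tau\ge8$, and we put

$$\tau_k=t+\tau-k,\qquad c=\sqrt\beta\,\tau_0,\qquad d=\|w^0-w^*\|_{H_\beta}.$$

Thus $\beta_k=c^2/(\tau_{k-1}\tau_k)$ and $\tau_k\ge\tau_t=\tau$.

The penalty grows by a factor of about $(t/\tau)^2$. The usual estimates for variable penalties lose this whole factor, which cancels the gain in feasibility. We show that only a constant is lost. The steps are as follows.

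1). We prove a contraction property around a moving point. It yields

$$\sum_{k=2}^tR_k\le10d^2,\qquad \sum_{k=t-\tau+1}^{t}g(u^k)\le8d^2\quad(\tau\le t). \tag{2.4}$$

2). We prove that the residual remains almost monotone:

$$R_n\le\frac52R_j+\frac{320\,d^2}{\tau_n^2},\qquad 2\le j\le n\le t. \tag{2.5}$$

3). We deduce that, near the end of the run, the constraint violation is $O(\tau t^{-3/2})$ and the mean of $g(u^k)$ is $O(1/\tau)$. The two balance at $\tau\approx t^{3/4}$.

4). We show that no penalties give a better trade-off. If $\sum\beta_k$ is small, one quadratic program keeps an area nearly constant. If $\sum\beta_k$ is large, a second one accumulates objective error.

5). For given penalties, we build a problem in which a harmful variable stays zero until step $t$.

The first three steps follow the contraction–monotonicity pattern of [10].

## 3 Contraction

This section proves (2.4). We compare the iterates with a moving point, as Zamani and Glineur [19] did for the subgradient method. Define

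$$\bar u^0=u^*,\qquad \bar u^k=\bar u^{k-1}+\frac{u^k-\bar u^{k-1}}{\tau_{k-1}}\in\mathcal U . \tag{3.1}$$

These points appear only in the analysis. For any function $f$ of $u$, let $\bar f_k$ be obtained from the values $f(u^*),f(u^1),f(u^2),\dots$ by the same recursion. Then $\bar f_k\ge f(\bar u^k)$ for convex $f$, with equality for affine $f$. Since $\tau_{k-1}=\tau_k+1$, we have

$$f(u^k)-\bar f_k=\tau_k(\bar f_k-\bar f_{k-1}),\qquad \frac{\bar f_k}{\tau_k}=\frac{f(u^*)}{\tau_0}+\sum_{i=1}^k\frac{f(u^i)}{\tau_{i-1}\tau_i}. \tag{3.2}$$

Set

$$\xi_k=\frac{c}{\tau_k}(q_k-\bar q_k),\qquad \zeta_k=c\,\bar r_k,\qquad V_k=\|\xi_k\|^2+\|\zeta_k\|^2,\qquad D_k=\|\xi_k-\xi_{k-1}+\zeta_k-\zeta_{k-1}\|^2 .$$

**Lemma 3.1** *For $1\le k\le t$,*

$$\xi_k-\xi_{k-1}=-\frac{\tau_k}{c}s_k,\qquad \zeta_k-\zeta_{k-1}=\frac{c}{\tau_k}(r_k-\bar r_k)=\frac{\tau_k}{c}\beta_kr_k-\frac{\zeta_{k-1}}{\tau_{k-1}},\qquad \mu_k-\mu_0=\frac{c}{\tau_k}\zeta_k .$$

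**Proof.** By (3.1), $(u^k-\bar u^k)/\tau_k=(u^k-\bar u^{k-1})/\tau_{k-1}=\bar u^k-\bar u^{k-1}$. Applying $q$ gives $\xi_k-\xi_{k-1}=c(q_k-q_{k-1})/\tau_{k-1}$, and the first identity follows from (2.1). Applying $r$ gives the second. The third is the last formula of (3.2) for $f=r$, because $\mu_k-\mu_0=\sum_{i\le k}\beta_ir_i$. □

**Lemma 3.2** *Let $h(u)=g(u)+(\mu_0-\mu_*)^Tr(u)$. For $1\le k\le t$,*

$$V_k+D_k+2\tau_k(\bar h_k-\bar h_{k-1})\le V_{k-1}. \tag{3.3}$$

**Proof.** Take $u=\bar u^k$ in (2.3). Since $h(u)=\theta(u)-\theta^*+\mu_0^Tr(u)$ is convex,

$$\bar h_k-h(u^k)\ge(\mu_k-\mu_0)^T(r_k-\bar r_k)-s_k^T(q_k-\bar q_k)-s_k^T(r_k-\bar r_k).$$

By Lemma 3.1, the right-hand side equals

$$\zeta_k^T(\zeta_k-\zeta_{k-1})+\xi_k^T(\xi_k-\xi_{k-1})+(\xi_k-\xi_{k-1})^T(\zeta_k-\zeta_{k-1})=\tfrac12(V_k-V_{k-1}+D_k).$$

By (3.2), the left-hand side equals $-\tau_k(\bar h_k-\bar h_{k-1})$. □

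**Theorem 3.1** *For $0\le n\le t$,*

$$V_n+2\tau_n\bar g_n+\sum_{k=1}^nD_k\le4d^2. \tag{3.4}$$

*Consequently, (2.4) holds.*

**Proof.** Let $\delta=\|\lambda^0-\lambda^*\|/\sqrt\beta$, so that $V_0=d^2-\delta^2$. Let $V=\max_{0\le k\le t}V_k$. Summing (3.3) and using $\bar h_0=0$ gives

$$V_n+\sum_{k=1}^nD_k+2\tau_n\bar h_n+2\sum_{k=1}^{n-1}\bar h_k\le V_0 .$$

We have $\bar h_k=\bar g_k+(\mu_0-\mu_*)^T\zeta_k/c\ge\bar g_k-\delta\sqrt V/\tau_0$. Moreover, $\bar g_k\ge0$ and $\tau_n+n=\tau_0$. Hence the left-hand side of (3.4) is at most $d^2-\delta^2+2\delta\sqrt V$.

In particular $(\sqrt V-\delta)^2\le d^2$, so $\sqrt V\le d+\delta$. Substituting this bound gives $d^2-\delta^2+2\delta\sqrt V\le(d+\delta)^2\le4d^2$, which proves (3.4).

For $k\ge2$, the inequality $s_k^Tr_k\le0$ and Lemma 3.1 give

$$R_k\le\frac{\|\beta_kr_k-s_k\|^2}{\beta_k}=\frac{\tau_{k-1}}{\tau_k}\Big\|\xi_k-\xi_{k-1}+\zeta_k-\zeta_{k-1}+\frac{\zeta_{k-1}}{\tau_{k-1}}\Big\|^2\le\frac94D_k+\frac{8d^2}{\tau_{k-1}\tau_k}.$$

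Since $\sum_k1/(\tau_{k-1}\tau_k)\le1/\tau\le1/8$, the first part of (2.4) follows.

Finally, (3.2) and (3.4) give $\sum_{k=1}^tg(u^k)/(\tau_{k-1}\tau_k)=\bar g_t/\tau\le2d^2/\tau^2$. For $k>t-\tau$ we have $\tau_{k-1}\tau_k\le4\tau^2$, and the second part follows. □

## 4 Monotonicity

We now prove (2.5). Raising the penalty increases the term $\beta_k\|r_k\|^2$ of $R_k$ and decreases the term $\|s_k\|^2/\beta_k$. The two effects nearly cancel over many steps, because the difference of these terms is controlled by the increment of the Lagrangian. This is analogous to the adiabatic invariance of an oscillator with slowly varying mass. Let

$$\ell_k=\theta(u^k)-\theta^*+\mu_k^Tr_k,\qquad E_k=R_k+\frac{2}{\tau_k}\beta_k\|r_k\|^2 ,$$

so that $R_k\le E_k\le\frac54R_k$.

**Lemma 4.1** *For $1\le k<t$,*

$$E_{k+1}\le\Big(1+\frac2{\tau_k^2}\Big)E_k+\frac{2}{\tau_{k+1}}(\ell_{k+1}-\ell_k). \tag{4.1}$$

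**Proof.** Write $\beta'=\beta_{k+1}$, $\Delta r=r_{k+1}-r_k$, $\Delta s=s_{k+1}-s_k$ and $\eta=\beta'\Delta r-\Delta s$. Use (2.3) at index $k$ with $u=u^{k+1}$, and at index $k+1$ with $u=u^k$:

$$\theta(u^{k+1})-\theta(u^k)+\mu_k^T\Delta r\ge s_k^T(\Delta r-s_{k+1}/\beta'), \tag{4.2}$$

$$\theta(u^{k})-\theta(u^{k+1})-\mu_{k+1}^T\Delta r\ge -s_{k+1}^T(\Delta r-s_{k+1}/\beta').$$

Their sum is $\beta'r_{k+1}^T\Delta r+s_{k+1}^T\Delta s/\beta'-\Delta s^T\Delta r\le0$, that is,

$$R_{k+1}\le\beta'\|r_k\|^2+\big(\|s_k\|^2-\|\eta\|^2\big)/\beta'. \tag{4.3}$$

On the other hand, (4.2) alone can be written as

$$\beta'\|r_{k+1}\|^2\le\ell_{k+1}-\ell_k+\big(\|s_k\|^2-s_k^T\eta\big)/\beta'. \tag{4.4}$$

Add $2/\tau_{k+1}$ times (4.4) to (4.3) and maximize the right-hand side over $\eta$. We obtain

$$E_{k+1}\le\beta'\|r_k\|^2+\Big(1+\frac1{\tau_{k+1}}\Big)^2\frac{\|s_k\|^2}{\beta'}+\frac2{\tau_{k+1}}(\ell_{k+1}-\ell_k).$$

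With $N=\tau_k$ we have $\beta'/\beta_k=(N+1)/(N-1)$. The first two terms therefore equal

$$\frac{N^2+N}{N^2+N-2}\Big(1+\frac2N\Big)\beta_k\|r_k\|^2+\frac{N^2}{N^2-1}\cdot\frac{\|s_k\|^2}{\beta_k}.$$

Both leading fractions are at most $1+2/N^2$, and (4.1) follows. □

**Lemma 4.2** *For $2\le k\le t$,*

$$-3d\sqrt{E_k}\ \le\ \ell_k\ \le\ \frac{8d^2}{\tau_k}+3d\sqrt{E_k}. \tag{4.5}$$

**Proof.** By (3.4), $\|\xi_k\|\le2d$ and $\|\zeta_k\|\le2d$. Lemma 3.1 and the definition of $E_k$ give

$$\|\mu_k-\mu_*\|\le\sqrt\beta\,d+\frac{2cd}{\tau_k}\le\frac{3cd}{\tau_k},\qquad \|r_k\|\le\frac{\tau_k}{c}\sqrt{E_k},\qquad \|s_k\|\le\frac{c}{\tau_k}\sqrt{E_k}.$$

Since $\ell_k=g(u^k)+(\mu_k-\mu_*)^Tr_k$ and $g\ge0$, the lower bound follows.

For the upper bound, take $u=\bar u^k$ in (2.3) and use $s_k^Tr_k\le0$:

$$\ell_k\le\bar g_k+\frac{(\mu_k-\mu_*)^T\zeta_k}{c}+\frac{s_k^T(\tau_k\xi_k-\zeta_k)}{c}\le\frac{2d^2}{\tau_k}+\frac{6d^2}{\tau_k}+2d\Big(1+\frac1{\tau_k}\Big)\sqrt{E_k}.$$

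This implies (4.5). □

**Theorem 4.1** *The inequality (2.5) holds.*

**Proof.** Let $E_i$ be the largest of $E_j,\dots,E_n$. Summing (4.1) over $j\le k<i$ gives

$$E_i\le E_j+\sum_{k=j}^{i-1}\frac{2E_k}{\tau_k^2}+\frac{2\ell_i}{\tau_i}-\frac{2\ell_j}{\tau_j}-\sum_{k=j}^{i-1}\Big(\frac2{\tau_{k+1}}-\frac2{\tau_k}\Big)\ell_k .$$

The subtracted values of $\ell$ have nonnegative weights with sum $2/\tau_i\le2/\tau_n$. Also $\sum_{k<i}2/\tau_k^2\le2/\tau_n$. Lemma 4.2 and $\tau_n\ge8$ thus give

$$E_i\le E_j+\frac2{\tau_n}\Big(E_i+\frac{8d^2}{\tau_n}+6d\sqrt{E_i}\Big)\le E_j+\frac12E_i+\frac{160\,d^2}{\tau_n^2}.$$

In the last step we used $12d\sqrt{E_i}/\tau_n\le E_i/4+144d^2/\tau_n^2$. Since $R_n\le E_i$ and $E_j\le\frac54R_j$, we obtain (2.5). □

## 5 Non-ergodic Convergence Rate

Theorems 3.1 and 4.1 combine to give the upper bound.

**Theorem 5.1** *Assume that (1.1) has a saddle point $w^*$ and that the subproblems in (1.2) have solutions. Let $G\succeq0$, $\beta>0$ and $d=\|w^0-w^*\|_{H_\beta}$. Let $t,\tau$ be integers with $\max\{8,\sqrt t\}\le\tau\le t/2$, and use the penalties (1.4). Put*

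$$I=\{t-\tau+1,\dots,t\},\qquad \rho=\frac{40\,d\,\tau}{\sqrt\beta\;t^{3/2}}.$$

*Then*

$$\max_{k\in I}\|Ax^k+By^k-b\|\le\rho,\qquad \frac1\tau\sum_{k\in I}|\theta(u^k)-\theta^*|\le\frac{8d^2}{\tau}+\|\lambda^*\|\rho. \tag{5.1}$$

*If $\hat u$ is an iterate with the least value of $\theta$ among $\{u^k\}_{k\in I}$, then*

$$|\theta(\hat u)-\theta^*|\le\frac{8d^2}{\tau}+\|\lambda^*\|\rho. \tag{5.2}$$

*In particular, for a normalized problem, $t\ge32$, $\beta=1$ and $\tau=\lceil t^{3/4}\rceil$, we have $\operatorname{err}(\hat u)\le100\,t^{-3/4}$.*

**Proof.** Let $k\in I$. Average (2.5), with $n=k$, over $j=2,\dots,k$, and use (2.4). Since $k-1\ge t/2$ and $\tau_k^2\ge t$,

$$R_k\le\frac{25d^2}{k-1}+\frac{320d^2}{\tau_k^2}\le\frac{370\,d^2}{t}.$$

Moreover $\beta_k\ge\beta t^2/(4\tau^2)$, so $\|r_k\|^2\le R_k/\beta_k\le\rho^2$. By (2.2),

$$-\|\lambda^*\|\rho\le\theta(u^k)-\theta^*\le g(u^k)+\|\lambda^*\|\rho .$$

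Together with the second part of (2.4), this proves (5.1) and (5.2). For the last assertion, note that $\tau=\lceil t^{3/4}\rceil$ is admissible when $t\ge32$, and that $\tau\le1.1\,t^{3/4}$. □

Neither the penalties nor the choice of $\hat u$ requires knowledge of $d$ or $\lambda^*$. Because $\hat u$ is an actual iterate, it keeps any sparsity or low rank produced by the subproblems. By (5.1), an iterate drawn uniformly from $I$ satisfies the same bounds in expectation. If $t$ is not known in advance, one may run the scheme from $w^0$ with $t=32,64,128,\dots$, at the cost of a constant factor.

## 6 Optimality

We show that no penalties improve the trade-off between $1/\tau$ and $\tau t^{-3/2}$ in Theorem 5.1. Fix $t\ge32$ and $0<\kappa\le1/t$. For arbitrary positive penalties, write

$$p_k=\prod_{i=1}^k(1+\kappa\beta_i)^{-1}.$$

All problems below have $\theta\ge0=\theta^*$ on $\mathcal U$ and $\lambda^*=0$. Two model problems will be used.

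*The original ADM.* For a symmetric matrix $K$, consider

$$\min\{\psi(v)\mid x'-y=0,\ \ v-Kx'=0,\ \ v\in\mathcal V\}, \tag{6.1}$$

with first block $x=(x',v)$ and a free second block $y$. The subproblems are strongly convex. Start the multiplier of the first constraint at zero. It then stays zero, and $x'=y$ at every iterate. Denoting the other multiplier by $\lambda$, the scheme (1.2) with $G=0$ becomes

$$y^k=y^{k-1}-\frac{K\lambda^k}{\beta_k},\qquad \lambda^k=\lambda^{k-1}+\beta_k(Ky^k-v^k),\qquad v^k\in\arg\min_{v\in\mathcal V}\{\psi(v)-v^T\lambda^k\}. \tag{6.2}$$

Here $\|r_k\|=\|Ky^k-v^k\|$.

*The split inexact Uzawa method.* For $\|K\|\le1$, consider

$$\min\Big\{\frac{\|y\|^2}{2\kappa}\ \Big|\ y-Kx=b\Big\},\qquad G=I-K^TK. \tag{6.3}$$

The scheme (1.2) gives $y^k=\kappa\lambda^k$ and

$$x^k=x^{k-1}-K^T\Big(\frac{\lambda^{k-1}}{\beta_k}+Kx^{k-1}+b-y^{k-1}\Big),\qquad (1+\kappa\beta_k)\lambda^k=\lambda^{k-1}+\beta_k(Kx^k+b). \tag{6.4}$$

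The first lemma uses a chain of coordinates, as is customary in complexity theory [16, 11].

**Lemma 6.1** *For each of the two methods there are a convex quadratic program and a starting point, with $\|w^0-w^*\|_{H_1}^2\le1/2$, such that for all penalties*

$$\theta(u^k)\ge\frac{(1-p_k)^2}{64\,\kappa t^2},\qquad 1\le k\le t. \tag{6.5}$$

**Proof.** Let $n=t+1$ and $\varepsilon=1/(\sqrt8\,n)$. In each case we find numbers $\eta_k$ with

$$\eta_0=0,\qquad(1+\kappa\beta_k)\eta_k=\eta_{k-1}+\kappa\beta_k\varepsilon,\qquad\theta(u^k)\ge\frac{\eta_k^2}{2\kappa}. \tag{6.6}$$

Then $\eta_k=\varepsilon(1-p_k)$, and (6.5) follows from $n\le2t$.

For the original ADM, take $\alpha=1/(2\sqrt n)$, the constraint $x-y=0$ in $\Re^{2n}$, $\mathcal X=\Re^{2n}$, $\theta_2=0$, and

$$\theta_1(x)=\frac1{4\kappa}\sum_{i=1}^n(x_{2i-1}-x_{2i})^2,\qquad \mathcal Y=\{y\mid y_1=\alpha,\ y_{2i}=y_{2i+1}\ (1\le i<n)\}.$$

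The solution has all coordinates equal to $\alpha$. Start from $y^0=(\alpha,0,\dots,0)$ and $\lambda^0=0$. The $x$-step couples only the pairs $(2i-1,2i)$, and the $y$-step only the pairs $(2i,2i+1)$. By induction, $y^k$ and $\lambda^k$ vanish beyond coordinate $2k+1$. Hence $y^k_{2n}=0$ for $k\le t$.

For the unit vector $a=(1,-1,\dots,1,-1)/\sqrt{2n}$, it follows that $a^Ty^k=\varepsilon$ for $0\le k\le t$. Put $\eta_k=a^Tx^k$ for $k\ge1$. Since $a^T\nabla\theta_1(x)=a^Tx/\kappa$, the optimality condition of (1.2a) gives

$$\eta_k/\kappa=a^T\lambda^{k-1}-\beta_k(\eta_k-\varepsilon)=a^T\lambda^k .$$

This is the recursion in (6.6). The inequality in (6.6) follows from the Cauchy–Schwarz inequality.

For the Uzawa method, take (6.3) in $\Re^n$ with $\alpha=1/\sqrt{2n}$, $b=(\alpha/2,0,\dots,0)$ and $(Kx)_i=(x_{i-1}-x_i)/2$, where $x_0:=0$. The solution is $x^*=(\alpha,\dots,\alpha)$, $y^*=0$. Start from $w^0=0$. By (6.4), $x^k$ vanishes beyond coordinate $k$. For $a=(1,\dots,1)/\sqrt n$ we therefore have $a^T(Kx^k+b)=\varepsilon$ when $k\le t$. Hence $\eta_k=a^Ty^k$ satisfies (6.6). □

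The second lemma follows an area. For vectors in $\Re^2$, write $y\wedge\lambda=y_1\lambda_2-y_2\lambda_1$.

**Lemma 6.2** *For each of the two methods there are a convex quadratic program and a starting point, with $\|w^0-w^*\|_{H_1}^2\le1/2$, such that for all penalties*

$$\theta(u^k)\,\|r_k\|^2\ge\frac{\kappa\,p_k^2}{256\,t},\qquad1\le k\le t. \tag{6.7}$$

**Proof.** Let $K=t^{-1/2}I_2$ and $\lambda^0=(0,\frac12)$. In both cases below, $w^*=0$.

For the original ADM, take (6.1) with $\mathcal V=\Re^2$, $\psi(v)=\|v\|^2/(2\kappa)$ and $y^0=(\frac12,0)$. Then $v^k=\kappa\lambda^k$, and (6.2) reads

$$y^{k-1}=y^k+\frac{\lambda^k}{\beta_k\sqrt t},\qquad \lambda^{k-1}=(1+\kappa\beta_k)\lambda^k-\frac{\beta_ky^k}{\sqrt t}.$$

Thus $J_k=y^k\wedge\lambda^k$ satisfies $J_{k-1}=(1+\kappa\beta_k+1/t)J_k$.

For the Uzawa method, take (6.3) with $b=0$, $x^0=(\frac12,0)$ and $y^0=\kappa\lambda^0$. The bound on the initial distance holds because $\kappa^2\le1/t$. By (6.4), $J_k=x^k\wedge\lambda^k$ satisfies $(1+\kappa\beta_k)J_k=(1-1/t)J_{k-1}$.

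In both cases,

$$J_k\ge\tfrac14(1-1/t)^tp_k\ge0.09\,p_k .$$

The wedge product of the constraint residual with $\lambda^k$ is $\pm J_k/\sqrt t$, so $\|r_k\|\,\|\lambda^k\|\ge J_k/\sqrt t$. Since $\theta(u^k)=\kappa\|\lambda^k\|^2/2$, we obtain (6.7). □

**Theorem 6.1** *Let $t\ge32$ and $0<\tau\le t$. For the original ADM, and likewise for the split inexact Uzawa method, there is a normalized equality-constrained convex quadratic program in $O(t)$ variables with the following property. For all $\beta_1,\dots,\beta_t>0$ and every $1\le k\le t$,*

$$\theta(u^k)-\theta^*\ge\frac1{256\,\tau}\qquad\text{or}\qquad\|Ax^k+By^k-b\|\ge\frac{\tau}{2\,t^{3/2}}. \tag{6.8}$$

*In particular, the choice $\tau=t^{3/4}/11$ gives $\operatorname{err}(u^k)\ge t^{-3/4}/24$ for all penalties and all $1\le k\le t$.*

**Proof.** Let $\kappa=\tau/t^2$, and take the direct sum of the problems in Lemmas 6.1 and 6.2. It is normalized, and (1.2) acts on the two summands separately with the same penalties. Both objectives are nonnegative.

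If $p_k\le1/2$, then (6.5) gives the first alternative. If $p_k>1/2$ and the first alternative fails, then (6.7) gives $\|r_k\|^2\ge\kappa\tau/(4t)=\tau^2/(4t^3)$. □

The same models give the remaining lower bounds in the table, and one for the residual $R_k$.

**Remark 6.1** No constant penalty produces an iterate better than order $t^{-1/2}$. This is a variant of the two-subspace example in [4]. In (6.1), take $\mathcal V=\{0\}$, $\psi=0$, $\phi=1/(2\sqrt t)$ and $K=\operatorname{diag}(\tan\phi,\tan2\phi)$. Start from $y^0=(1,1)/\sqrt2$ and $\lambda^0=0$. For every constant penalty,

$$y_j^k=\cos^k(j\phi)\cos(jk\phi)/\sqrt2,\qquad j=1,2.$$

Since $\max\{|\cos s|,|\cos2s|\}\ge\frac12$ and $\cos^t2\phi\ge\frac12$, we have $\|r_k\|\ge1/(12\sqrt t)$ for all $k\le t$.

**Remark 6.2** In the first problem of Lemma 6.1, with $\kappa=1/t$, any convex combination $(x,y)$ of the iterates has $a^Ty=\varepsilon$. Either $a^Tx\ge\varepsilon/2$ or $\|x-y\|\ge\varepsilon/2$, so the error is at least $1/(256t)$. This recovers the order of the lower bound in [11].

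**Remark 6.3** In the first problem of Lemma 6.2, replace $\mathcal V$ by $\{0\}$, which amounts to $\kappa=0$. Then $R_k\ge2\|r_k\|\|s_k\|\ge2J_k/t\ge1/(6t)$ for $k\le t$. So no penalties improve the order of the bound on $R_k$ in [10].

## 7 The Last Iterate

Theorem 5.1 selects one of the final iterates. This section shows that the selection is necessary for the original ADM when the penalties are fixed in advance. Fix $t\ge100$ and arbitrary $\beta_1,\dots,\beta_t>0$.

For complex $z\ne0$, let $C=(z^{-1}+z)/2$ and $S=(z^{-1}-z)/2$. Define Laurent polynomials by $Y_0=Z_0=1$ and

$$Y_k=CY_{k-1}+\frac{S}{\beta_k}Z_{k-1},\qquad Z_k=\beta_kSY_{k-1}+CZ_{k-1}. \tag{7.1}$$

This is a form of the Szegő recursion, and Lemma 7.1 below is a Christoffel–Darboux inequality; see [14]. Since $C^2-S^2=1$, the functions $\Phi_k=C^kY_k$ and $\Psi_k=C^kZ_k$ satisfy, wherever $C\neq0$,

$$\Phi_k=\Phi_{k-1}+\frac{S}{C}\,\frac{\Psi_k}{\beta_k},\qquad\Psi_k=\Psi_{k-1}+\beta_k\frac SC\,\Phi_k. \tag{7.2}$$

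For $z=e^{i\phi}$ we have $S/C=-i\tan\phi$. Identify $\mathbb C$ with $\Re^2$. Then $(y^k,\lambda^k)=(\Phi_k,i\Psi_k)$ solves the first two equations of (6.2) with $K=(\tan\phi)I_2$ and $v^k=0$.

For real $z\in(0,1)$, the sequence $\Psi_k$ is positive and increasing. We shall reproduce this increasing sequence by superposing trajectories with $|z|=1$.

**Lemma 7.1** *Let $J_k=\operatorname{Re}(\overline{Y_k}Z_k)$. For $0<|z|\le1$ and $1\le k\le t$,*

$$J_k-J_{k-1}\ge\frac{1-|z|^2}{2\beta_k}|Z_k|^2 .$$

*On $|z|=1$ we have $J_k=1$.*

**Proof.** Let $a_\pm=\beta_kY_k\pm Z_k$. By (7.1), $\beta_kY_{k-1}\pm Z_{k-1}=z^{\pm1}a_\pm$. Therefore

$$4\beta_k(J_k-J_{k-1})=(1-|z|^2)|a_+|^2+(|z|^{-2}-1)|a_-|^2 .$$

Both assertions follow, because $|a_+|^2+|a_-|^2\ge2|Z_k|^2$ and $J_0=1$. □

In particular $J_t\ge1$, so $Y_t$ has no zero in $0<|z|\le1$. The rational function $W=Z_t/Y_t$ has $\operatorname{Re}W=J_t/|Y_t|^2>0$ there. It therefore has no pole at the origin and is holomorphic on the closed unit disc. Put

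$$M=\lceil4\sqrt{t\log t}\,\rceil,\qquad\omega=1/M,\qquad z_0=e^{-\omega},\qquad W_0=W(z_0)>0 .$$

Note that $2t\le M^2$, $M\le t$ and $M\le5\sqrt{t\log t}$. Let

$$dP=\frac{\sinh\omega}{2\pi(\cosh\omega-\cos\phi)}\,d\phi$$

be the Poisson measure of $z_0$ on the unit circle. Then

$$\int|Y_t|^{-2}\,dP=W_0. \tag{7.3}$$

Define

$$F_k(z)=\frac{z^M\Psi_k(z)}{\sqrt{W_0}\,Y_t(z)},\qquad f_k=F_k(z_0),\qquad\Delta=f_t-f_{t-1}.$$

**Lemma 7.2** *We have $0<f_0<\dots<f_t$ and*

$$\frac{f_t\,\Delta}{\beta_t}\ge\frac1{2e^2M}. \tag{7.4}$$

*If $W_0\ge1$ and $\max_k\beta_k\le t^2$, then*

$$\Big|\int F_k\,dP-f_k\Big|<\frac\Delta8,\qquad0\le k\le t. \tag{7.5}$$

**Proof.** At $z_0$, all $\Phi_k$ and $\Psi_k$ are positive, and $S/C=\tanh\omega\ge1/(2M)$. Thus $f_k$ increases by (7.2). With $\chi=e^{-1}\cosh^t\omega\ge e^{-1}$, we find from (7.2) that

$$f_t=\chi\sqrt{W_0},\qquad\Delta=\frac{\chi\,\beta_t\tanh\omega}{\sqrt{W_0}},$$

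which proves (7.4). The first formula in (7.2) also gives $\beta_t\ge W_0\tanh\omega$. Hence $W_0\ge1$ implies $\Delta\ge\chi\tanh^2\omega\ge1/(11M^2)$.

Let $\varrho=e^{-M/t}\le z_0^2$. The function $F_k$ is holomorphic on the annulus $\varrho\le|z|\le1$. By the residue theorem,

$$\int F_k\,dP-f_k=\frac1{2\pi i}\oint_{|z|=\varrho}F_k(z)\,\frac{1-z_0^2}{(z-z_0)(1-z_0z)}\,dz .$$

On the inner circle, $|z-z_0|\ge z_0(1-z_0)$ and $|1-z_0z|\ge1-z_0^2$. Since $1-z_0\ge1/(2M)$, the right-hand side is at most $2M\max_{|z|=\varrho}|F_k|$ in modulus. Three estimates hold on this circle.

- We have $|z^MC^k|\le e^{-M^2/t}\cosh^t(M/t)\le e^{-M^2/(2t)}\le t^{-8}$.
- Lemma 7.1 and $\beta_k\le t^2$ give $|Z_k|^2\le4Mt^2J_t$. This is also true for $k=0$.
- Harnack's inequality gives $\dfrac{J_t}{|Y_t|^2}=\operatorname{Re}W\le\dfrac{1+\varrho}{1-\varrho}\cdot\dfrac{1+z_0}{1-z_0}\,W_0\le16M^2W_0$.

Hence $|F_k|\le8M^{3/2}t^{-7}$ there. The left-hand side of (7.5) is at most $16M^{5/2}t^{-7}\le176\,t^{-5/2}\Delta$, and this is less than $\Delta/8$. □

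**Theorem 7.1** *For every $t\ge100$ and all $\beta_1,\dots,\beta_t>0$, there is a normalized linear or convex quadratic program on which the original ADM with these penalties satisfies*

$$\operatorname{err}(u^t)\ge\frac1{1600\sqrt{t\log t}}.$$

**Proof.** It suffices to obtain $\operatorname{err}(u^t)\ge1/(320M)$. There are three cases.

*Case 1: some $\beta_k$ exceeds $t^2$.* Apply Lemma 6.1 with $\kappa=t^{-2}$. Then $p_t\le1/2$, so $\theta(u^t)\ge1/256$.

*Case 2: $W_0<1$.* On $\omega\le|\phi|\le2\omega$, the density of $P$ is at least $1/(6\pi\omega)$. This set therefore has measure greater than $1/10$. By (7.3), it contains a $\phi$ with $|Y_t(e^{i\phi})|^2\ge1/10$. Take (6.1) with $\mathcal V=\{0\}$, $\psi=0$ and $K=(\tan\phi)I_2$, and start from $(y^0,\lambda^0)=(1,i)/\sqrt2$. Then

$$\|r_t\|=\frac{|\tan\phi|\,\cos^t\phi\;|Y_t(e^{i\phi})|}{\sqrt2}\ge\frac{\omega(1-2t\omega^2)}{\sqrt{20}}\ge\frac1{10M}.$$

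*Case 3: $W_0\ge1$ and all $\beta_k\le t^2$.* The integrands in (7.3) and (7.5) are continuous. We can thus choose finitely many points $z_j=e^{i\phi_j}$, $1\le j\le n$, with $\cos\phi_j\ne0$, and weights $P_j>0$ of sum one, such that

$$\sum_jP_j|Y_t(z_j)|^{-2}\le2W_0,\qquad\Big|\sum_jP_jF_k(z_j)-f_k\Big|\le\frac\Delta8\quad(0\le k\le t). \tag{7.6}$$

On $\mathbb C^n=\Re^{2n}$, let $K=\operatorname{diag}(\tan\phi_j)$, $y_j^0=\sqrt{P_j/2}$ and $\lambda_j^0=i\sqrt{P_j/2}$. The solution of the first two equations of (6.2) with $v^k\equiv0$ has the multipliers

$$\tilde\lambda_j^k=i\sqrt{P_j/2}\;\Psi_k(z_j).$$

Define $a\in\Re^{2n}$ by

$$a^T\lambda=\operatorname{Re}\sum_j\frac{\sqrt{2P_j}\;z_j^M}{i\sqrt{W_0}\,Y_t(z_j)}\,\lambda_j .$$

By (7.6), $\|a\|^2\le4$ and $|a^T\tilde\lambda^k-f_k|\le\Delta/8$. With $\sigma=(f_{t-1}+f_t)/2$, we get

$$a^T\tilde\lambda^k<\sigma\quad(k<t),\qquad a^T\tilde\lambda^t\ge\sigma+\frac{3\Delta}8. \tag{7.7}$$

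Now take (6.1) with the ray $\mathcal V=\{\nu a\mid\nu\ge0\}$ and the linear objective $\psi(\nu a)=\sigma\nu$. This is a normalized linear program with $w^*=0$. Writing $v^k=\nu_ka$, the last condition in (6.2) becomes

$$a^T\lambda^k\le\sigma,\qquad\nu_k(\sigma-a^T\lambda^k)=0 .$$

By (7.7) and the uniqueness of the iterates, $\nu_k=0$ and $\lambda^k=\tilde\lambda^k$ for $k<t$. At step $t$, the first two equations of (6.2) give

$$\lambda^t=\tilde\lambda^t-\beta_t\nu_t(I+K^2)^{-1}a .$$

Since $a^T\lambda^t\le\sigma$, we must have $4\beta_t\nu_t\ge3\Delta/8$. Finally, $\sigma\ge f_t/2$ and (7.4) yield

$$\theta(u^t)-\theta^*=\sigma\nu_t\ge\frac3{64}\cdot\frac{f_t\Delta}{\beta_t}\ge\frac{3}{128e^2M}\ge\frac1{320M}.$$

This completes the proof. □

The problem in Theorem 7.1 depends on the penalties, whereas the problem in Theorem 6.1 does not. We do not know whether the factor $\sqrt{\log t}$ in Theorem 7.1 can be removed.
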